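# Finite-Time and Online Guarantees for Multi-Agent Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to move a multi-agent collective onto a target probability measure by steps of length at most $\epsilon$, in a domain of diameter $D$. Krishnan and Martínez proposed a stochastic process for this task and stated that it is cost-optimal and convergent. We show that it can cycle forever, and we replace their statement by two theorems valid for arbitrary measures. First, sampling from a Lagrange multiplier of the Kantorovich problem gives a cost-optimal process that reaches the target exactly within $\lceil D/\epsilon\rceil$ steps, at the best possible worst-case rate. Second, no exact solution of a transport problem is needed. With any number $n\ge1$ of local primal-dual iterations per step and a sufficiently long horizon $K$, an online process converges geometrically in total variation. Its total cost exceeds the optimum by $O(D^2\log(nK)/(\epsilon nK))$. For $n=1$, its delay relative to an optimal transport of duration $K$ matches a lower bound for all local schemes, up to a logarithm. We also obtain guarantees for finitely many agents.

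## 1 Introduction

A group of agents distributed according to $\mu_0$ is to be rearranged into a prescribed distribution $\mu^*$. Each agent moves at most $\epsilon$ per time step, and information travels only between nearby locations. The average distance covered cannot be less than the optimal transport cost $C(\mu_0,\mu^*)$. We ask how closely this cost can be approached, and how quickly, when the routes are computed while the agents move.

**Related work.** The closest work is that of Krishnan and Martínez [1]. Their main theorem (Theorem 2 of the revised version) concerns agents that sample uniformly from a set of minimizers defined by the current Kantorovich potential. It assumes exact potentials and absolutely continuous marginals at all times. It asserts that every stage is optimal and that the marginals converge weakly, with no rate. Their online algorithm is examined by simulation, and the loss of optimality caused by online operation is left as an open problem. Milne, Bilocq and Nachman [2] observe that a potential generally determines the direction of transport but not its length. They give a condition under which a step of fixed length is a descent step despite overshooting.

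Among recent decentralized controllers, Lee [3] proves cycle-wise descent of a surrogate transport cost; see also [4]. Emerick, Chhatoi and Bamieh [5] prove exponential stability of a local diffusion law for sufficiently regular densities. To our knowledge, these results do not compare the total distance travelled with $C(\mu_0,\mu^*)$. Decentralized and graph-based solvers such as [6, 7] compute a plan or a flow for a static problem, and do not address its execution during the computation.

Our proofs use several existing ideas. Describing transport by a flow goes back to Beckmann, and using the multiplier to determine how far mass travels goes back to Evans and Gangbo; see [8] and [9, Ch. 4]. Our primal-dual iteration is an extragradient method [10] in which each node is weighted by the flow through it. This weighting, and the resulting optimization rate, are due to Sherman [11]. See [12, 13] for refinements and [14] for a distributed use. We give a closed-form variant but claim no improvement of that rate. Letting physical traffic follow a virtual computation comes from shadow-queue routing [15].

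**Contributions.** We first show that both conclusions of [1, Theorem 2] can fail, in every dimension and for arbitrarily small $\epsilon$. Changing the sampling law restores both conclusions, removes absolute continuity, and gives finite-time convergence at a sharp rate (Theorem 1). Our main result, Theorem 2, also dispenses with exact potentials and multipliers. It bounds the total cost, the delay and the convergence rate of an online process, even with one iteration per step. Theorem 3 gives the corresponding lower bound on the delay. These two theorems quantify, for a modified algorithm, the trade-off raised in [1].

**Paper outline.** Section 2 fixes notation. Section 3 treats transport with exact information, and Section 4 treats online transport. Section 5 concludes. The proofs are in the appendices.

## 2 Mathematical preliminaries

### 2.1 Notation

We write $\mathcal P(\Omega)$ for the Borel probability measures on $\Omega$. Superscripts $\pm$ denote positive and negative parts of numbers, vectors and measures. For $\mu,\nu\in\mathcal P(\Omega)$ we set $\|\mu-\nu\|_{\rm TV}=(\mu-\nu)^+(\Omega)$. The marginals of a measure $\lambda$ on $\Omega\times\Omega$ are $\lambda^1$ and $\lambda^2$. Inequalities between vectors are componentwise.

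### 2.2 Kantorovich duality for conformal costs

We keep the geometric setting of [1].

**Assumption 1 (Conformal cost).** *The set $\Omega\subset\mathbb R^d$ is compact and convex. The cost $c(x,y)$ is the infimum of $\int\xi(\gamma)|\dot\gamma|$ over $C^1$ curves in $\Omega$ from $x$ to $y$, where $\xi\in C^1(\Omega)$ is strictly positive.*

Then $(\Omega,c)$ is a compact length space, so any two points are joined by a minimizing geodesic. Also $(\min\xi)|x-y|\le c(x,y)\le(\max\xi)|x-y|$. Let $\kappa=\max\xi/\min\xi$, let $D$ be the $c$-diameter, and let $\mathcal B_r(x)$ be the closed $c$-ball. We fix $0<\epsilon\le D$.

The Kantorovich–Rubinstein theorem [16, Chs. 4–5] states that, for finite nonnegative measures of equal mass,
$$
C(\mu,\nu):=\min_{\pi\ge0,\ \pi^1=\mu,\ \pi^2=\nu}\int c\,d\pi=\max_{\phi\in{\rm Lip}_1}\int\phi\,d(\mu-\nu), \tag{1}
$$
where ${\rm Lip}_1$ consists of the functions that are $1$-Lipschitz for $c$. Thus $C(\mu,\nu)$ is a norm of $\mu-\nu$, and it is at most $D\,(\mu-\nu)^+(\Omega)$. A *potential for $\mu$* is a maximizer in (1) with $\nu=\mu^*$, normalized by $\min\phi=0$.

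## 3 Finite-time iterative transport of measures

For a process $X(k)$ with marginals $\mu_k$, define the remaining cost and the cost spent by
$$
C_k=C(\mu_k,\mu^*),\qquad S_k=\sum_{k'<k}\mathbb E\,c\big(X(k'),X(k'+1)\big).
$$
The triangle inequality gives $S_k+C_k\ge C_0$. In [1], the next position is drawn uniformly, with respect to arclength, from
$$
\mathcal M^\epsilon_\phi(x)=\operatorname*{arg\,min}_{z\in\mathcal B_\epsilon(x)}\{c(x,z)+\phi(z)\}
=\{z:\phi(x)-\phi(z)=c(x,z)\le\epsilon\},
$$
where $x=X(k)$ and $\phi$ is a potential for $\mu_k$. The asserted conclusions are $C_k\to0$ and
$$
\mu_{k+1}\in\operatorname*{arg\,min}_{\nu\,:\,C(\mu_k,\nu)\le\epsilon}\{C(\mu_k,\nu)+C(\nu,\mu^*)\}. \tag{2}
$$
The minimum value in (2) is $C_k$. The argument in [1] identifies $\mathcal M^\epsilon_\phi(x)$ with part of the geodesic from $x$ to its optimal destination. However, this set can extend beyond the destination.

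**Lemma 1 (Insufficiency of the potential).** *Let $\Omega=[0,1]^d$, $\xi\equiv1$ and $0<\epsilon\le1$, and let $\mu^*$ be uniform.*

*(a) There is an initial law for which the process of [1] alternates between two laws with bounded densities, violates (2) at every step, and satisfies*
$$C_k=\frac{\epsilon(3-2\epsilon)}{6(2-\epsilon)}\qquad\text{for all }k.$$

*(b) Consider any rule whose transition kernel is supported on $\mathcal M^\epsilon_\phi(x)$ and is determined by $k$, $\mu^*$ and the current potential $\phi$. It cannot satisfy both (2) and $C_k\to0$ for all absolutely continuous $\mu_0$.*

The missing information is how much mass should move. It is carried by the multipliers of the constraints $\phi(x)-\phi(y)\le c(x,y)$ for $c(x,y)\le\epsilon$.

An *$\epsilon$-multiplier for $\mu$* is a finite nonnegative measure $\lambda$ on $\{c\le\epsilon\}\subset\Omega\times\Omega$ such that
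$$
\lambda^1-\lambda^2=\mu-\mu^*,\qquad
\int c\,d\lambda=C(\mu,\mu^*),\qquad
\big(\lambda|_{\{c<\epsilon\}}\big)^2\le(\mu-\mu^*)^-. \tag{3}
$$
The last condition allows a step shorter than $\epsilon$ only when it fills a deficit.

**Lemma 2 (Existence and complementary slackness).** *For all $\mu,\mu^*\in\mathcal P(\Omega)$ an $\epsilon$-multiplier exists. For every such multiplier $\lambda$ and every potential $\phi$ for $\mu$, we have $y\in\mathcal M^\epsilon_\phi(x)$ for $\lambda$-almost every $(x,y)$.*

We now move only the surplus mass, and we move it according to the multiplier.

**Theorem 1 (Optimal iterative transport in finite time).** *Let $\mu_0,\mu^*\in\mathcal P(\Omega)$ be arbitrary. At each time $k$, choose any $\epsilon$-multiplier $\lambda_k(dx,dy)=\lambda_k^1(dx)\lambda_k(dy\mid x)$ for $\mu_k$, and let*
$$
\mathbb P[X(k+1)\in\cdot\mid X(k)=x]=(1-a_k(x))\,\delta_x+a_k(x)\,\lambda_k(\cdot\mid x),
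\qquad a_k=\frac{d(\mu_k-\mu^*)^+}{d\mu_k}.
$$
*Then, for every $k$:*

*(a) for each potential $\phi$ for $\mu_k$, almost surely $X(k+1)\in\mathcal M^\epsilon_\phi(X(k))$;*

*(b) $S_k+C_k=C_0$, and (2) holds;*

*(c) $C_k\le(1-k\epsilon/D)^+\,C_0$. In particular, $\mu_k=\mu^*$ for all $k\ge\lceil D/\epsilon\rceil$.*

By (a), the agents use the same sets of minimizers as in [1]. Only the law on those sets has changed. The multiplier may be chosen afresh at each time.

The bound in (c) cannot be improved for any $k$. If $\mu_0$ and $\mu^*$ are point masses at distance $D$, every process with steps of length at most $\epsilon$ has $C_k\ge(1-k\epsilon/D)^+C_0$.

## 4 Online multi-agent implementation

### 4.1 Distributed transport algorithm

Like the process of [1], Theorem 1 relies on the solution of a global problem. We now remove this requirement.

Fix $h>0$ and a maximal family of *nodes* $x_1,\dots,x_m\in\Omega$ with pairwise distances $c_{ij}=c(x_i,x_j)>h$. Their Voronoi cells, with ties broken by index, form a partition with $x_i\in\mathcal V_i\subset\mathcal B_h(x_i)$. Comparing Euclidean volumes gives
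$$m\le(1+2\kappa D/h)^d. \tag{4}$$
A node is a computational unit, such as a beacon or a process hosted by an agent. Nodes within distance $\epsilon$ exchange messages synchronously.

Node $i$ holds the masses $\rho_i=\mu_k(\mathcal V_i)$ and $\rho_i^*=\mu^*(\mathcal V_i)$. Let $\mu_i^*$ be $\mu^*$ conditioned on $\mathcal V_i$, or $\delta_{x_i}$ if $\rho_i^*=0$.

Time is divided into *epochs* of $K$ transport steps, with $n\ge1$ iterations per step. Set
$$
\tau=\frac17,\qquad H=\frac{3D}{\epsilon},\qquad
\eta=\frac{7H(3+2\log m)}{nK}+\frac{6h}{\epsilon},\qquad
\theta=\frac{24H}{K}+4\eta .
$$

**Assumption 2 (Horizon and resolution).** *The parameters satisfy $\theta\le1/2$.*

This is assumed throughout this subsection. It implies $\eta\le1/8$ and $h\le\epsilon/48$, and it places no condition on the measures.

Let $b=\rho-\rho^*$ be the imbalance at the start of an epoch. During that epoch we use the directed edges
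$$
E=\big\{(i,j):\ c_{ij}\le7\epsilon/8,\ \text{ and either }c_{ij}\ge\epsilon/4\text{ or }b_i>0>b_j\big\}. \tag{5}
$$
The restriction on short edges plays the role of the last condition in (3). Let $B$ be the incidence matrix, so that $(Bf)_i=\sum_jf_{ij}-\sum_jf_{ji}$. We also write $c$ for the vector $(c_{ij})_{(i,j)\in E}$. For $v\in\mathbb R^m$ with zero sum, let
$$W(v)=\max_{\phi\in{\rm Lip}_1}\sum_i\phi(x_i)v_i .$$

**Lemma 3 (Comparison flow).** *Every node has an outgoing edge. If $\|b^+\|_1\le\beta$, there is $f^*\ge0$ on $E$ with*
$$Bf^*=b,\qquad\|f^*\|_1\le H\beta,\qquad\langle c,f^*\rangle\le W(b)+2hH\beta .$$

The state of the primal-dual iteration consists of residuals $q_i\in\mathbb R$ and edge weights $\lambda_{ij}>0$. Let $w_i>0$ be the total weight of the edges entering or leaving $i$. The state determines estimates of the potential and of the flow:
$$
\alpha_i=\arctan\frac{q_i}{w_i},\qquad
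\phi_i=D\sin\alpha_i,\qquad
f_{ij}=\tau\lambda_{ij}(1+\cos\alpha_i+\cos\alpha_j). \tag{6}
$$
Given such estimates, define
$$
\mathcal U_{\phi,f}(q,\lambda)=\Big(q+\frac b{nK}-Bf,\ \ \big(\lambda_{ij}\,e^{\tau(\phi_i-\phi_j-c_{ij})/D}\big)_{(i,j)\in E}\Big). \tag{7}
$$
One *iteration* evaluates (6) at $(q,\lambda)$ to get $(\phi,f)$, and then at $\mathcal U_{\phi,f}(q,\lambda)$ to get $(\phi',f')$. It replaces the state by $\mathcal U_{\phi',f'}(q,\lambda)$ and *outputs* $f'$. Both endpoints of an edge store its weight, so each node broadcasts only two numbers per iteration, its two values of $\alpha_i$.

An output may request mass from a cell that does not yet contain it. Unserved requests are therefore kept in a backlog $Q$.

**Algorithm 1 (Online multi-agent transport).** In epoch $r=0,1,2,\dots$:

1. Set $b=\rho-\rho^*$, $\beta=\theta^r$ and $G=H\beta/(\tau nK)$. Form $E$. Initialize $q=0$, $Q=0$ and $\lambda_{ij}=G/m^2$. Define the reference masses $\bar\rho(t)=\rho^*+(1-t/K)b$.
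2. For $t=0,\dots,K-1$, at time $k=rK+t$:
   - Perform $n$ iterations and add their outputs to $Q$.
   - Compute
   $$y=(\rho-\bar\rho(t+1))^+,\qquad J_{ij}=Q_{ij}\min\Big\{1,\ \frac{y_i}{\sum_{j'}Q_{ij'}}\Big\}.$$
   - An agent in $\mathcal V_i$ jumps, with probability $J_{ij}/\rho_i$, to a point drawn from $\mu_j^*$. Otherwise it stays where it is. At $k=0$ only, an agent that does not jump redraws its position from $\mu_i^*$.
   - Set $Q\leftarrow Q-J$ and $\rho\leftarrow\rho-BJ$.

The denominators $\sum_{j'}Q_{ij'}$ are positive because the outputs are. Since $\bar\rho\ge0$, we have $\sum_jJ_{ij}\le y_i\le\rho_i$, so the probabilities are well defined. We take them to be zero if $\rho_i=0$.

The next lemma controls the requests. The one after it controls the motion that actually takes place.

**Lemma 4 (Cumulative requests).** *Consider an epoch with $\|b^+\|_1\le\beta$. Let $F_l$ be the sum of the first $l\le nK$ outputs, and let $q_l$ be the residual after $l$ iterations. Then $q_l=\frac l{nK}b-BF_l$ and*
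$$D\|q_l\|_1+\langle c,F_l\rangle\le\frac l{nK}W(b)+D\eta\beta .$$

**Lemma 5 (Motion during an epoch).** *In such an epoch, let $\rho(t)$ be the masses after $t\le K$ steps, and let $A_t$ be the sum of the flows $J$ of those steps. Then:*

*(a) $\langle c,A_t\rangle+W(\rho(t)-\rho^*)\le W(b)+D\eta\beta$;*

*(b) $\|(\rho(t)-\bar\rho(t))^+\|_1\le\theta\beta$;*

*(c) $\|A_t\|_1\le32D\beta/\epsilon$.*

Part (b) holds at every time, and it requires no lower bound on the mass in the cells that are crossed. It leads to our main result.

**Theorem 2 (Online iterative transport).** *Let $\mu_0,\mu^*\in\mathcal P(\Omega)$ be arbitrary. The process generated by Algorithm 1 has steps of length at most $\epsilon$, and for every $k\ge0$,*
$$S_k+C_k\le C_0+25D\eta, \tag{8}$$
$$C_k\le(1-k/K)^+C_0+2D\theta, \tag{9}$$
$$\|\mu_k-\mu^*\|_{\rm TV}\le2\,\theta^{\lfloor k/K\rfloor}. \tag{10}$$
*Almost surely, the process moves only finitely many times.*

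To make the bounds explicit, take $h=D/(nK)$ and put $\Lambda=23+14d\log(1+2\kappa nK)$. By (4), $\eta\le H\Lambda/(nK)$. Hence Assumption 2 holds for each $n\ge1$ once $K$ is large enough, and then
$$
\sup_k\,(S_k+C_k-C_0)\le\frac{75\Lambda}{n}\cdot\frac{D^2}{\epsilon K},\qquad
\sup_k\big[C_k-(1-k/K)^+C_0\big]\le\Big(144+\frac{24\Lambda}n\Big)\frac{D^2}{\epsilon K}. \tag{11}
$$
The first quantity is the *excess cost*. It bounds the sum, over all times, of the suboptimalities in (2). The second is the *delay* relative to an optimal transport performed at constant rate in $K$ steps.

Both quantities can thus be made arbitrarily small with $n=1$ and $\epsilon$ fixed. The limit in (10) is exactly $\mu^*$, although the partition is finite.

Since atomic initial measures are allowed, the theorem applies to a finite collective.

**Corollary 1 (Finitely many agents).** *Let $\mu_0$ be the empirical measure of $N$ arbitrary positions. Let the nodes update $\rho$ as in Algorithm 1, and let the agents make their random choices independently. Then their expected average cost up to any time is at most $C_0+25D\eta$, and their empirical measure $\hat\mu_k$ satisfies*
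$$
\mathbb E\,C(\hat\mu_k,\mu^*)\le2D\theta^{\lfloor k/K\rfloor}+M_d\,\kappa D\cdot
\begin{cases}N^{-1/2},&d=1,\\ N^{-1/2}\log(1+N),&d=2,\\ N^{-1/d},&d\ge3,\end{cases}
$$
*where $M_d$ depends only on $d$.*

Here $\rho$ records expected cell masses. For $d\ge3$ and a target with bounded density, the order $N^{-1/d}$ is optimal. Indeed, $N$ balls whose radius is a small multiple of $N^{-1/d}$ contain at most half of the target mass.

### 4.2 A lower bound for local schemes

Fix $\mu^*$. A *scheme* assigns to each initial law a process with steps of length at most $\epsilon$. It has *information speed* $v$ if the conditional law of $(X(0),\dots,X(k))$ given $X(0)=x$ depends on $\mu_0$ only through its restriction to $\mathcal B_{vk}(x)$. This permits unlimited computation, unlimited message sizes and full knowledge of the target.

Algorithm 1 uses at most $2n+2$ exchanges per step, including those for $J$ and for the signs of $b$. The first $k$ moves from $x$ therefore depend only on initial data within distance $(k-1)\epsilon+2h+(2n+2)k\epsilon$. So it has information speed $(2n+3)\epsilon$.

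**Theorem 3 (Unavoidable delay).** *Let $\Omega=[0,1]^2$ and $\xi\equiv1$, and let $\mu^*$ be uniform on the four corners. Let $\epsilon\le v\le1/10$ and $K\ge1/(10v)$. Every scheme with information speed $v$ has an initial law for which*
$$\sup_k\big[C_k-(1-k/K)^+C_0\big]\ge\frac1{40vK}.$$

For $n=1$ we have $v=5\epsilon$. The lower bound is then $1/(200\epsilon K)$, while (11) gives $O(\log K/(\epsilon K))$. By contrast, the process of Theorem 1 has zero delay whenever $K\ge D/\epsilon$.

**Remark 1 (Scope of the results).** The two delay bounds match up to a logarithm for bounded $n$. We do not claim this for large $n$, nor do we claim a lower bound on the excess cost alone. One could avoid excess cost by waiting until every node has received all the data, and then solving the global problem at each node. Algorithm 1 instead uses scalar messages and closed-form updates. Its number of nodes is independent of $N$, but grows like $(nK)^d$ for the choice of $h$ in (11). The constants have not been optimized.

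## 5 Conclusion

The Kantorovich potential alone does not tell agents when to stop. Sampling from a multiplier supplies this information and gives optimal transport in finite time. Its online counterpart converges to the exact target at nearly optimal cost, even with one local iteration per step. It remains open whether the logarithm in (11) can be removed, and whether the same guarantees hold on the moving Voronoi graph used in [1].

## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 1

(a) Write $x^{(1)}$ for the first coordinate and put $Z=\epsilon-\epsilon^2/2$. Let $\mu_L$ and $\mu_R$ have densities $\min\{\epsilon,1-x^{(1)}\}/Z$ and $\min\{\epsilon,x^{(1)}\}/Z$.

The distribution function $F$ of $x^{(1)}$ under $\mu_L$ is concave and not linear, so $F(t)>t$ on $(0,1)$. For $\phi\in{\rm Lip}_1$, integration by parts gives
$$\int\phi\,d(\mu_L-\mu^*)=-\int_\Omega\partial_1\phi(x)\,\big(F(x^{(1)})-x^{(1)}\big)\,dx .$$
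A maximizer must have $\partial_1\phi=-1$ almost everywhere, which forces its other partial derivatives to vanish. The unique potential for $\mu_L$ is therefore $1-x^{(1)}$.

From $\mu_L$, the process thus replaces the first coordinate $t$ by a uniform point $t'$ of $[t,\min\{t+\epsilon,1\}]$ and fixes the other coordinates. The pair $(t,t')$ has constant density $1/Z$ on
$$\{(t,t')\in[0,1]^2:0\le t'-t\le\epsilon\}.$$
Its second marginal has density $\min\{\epsilon,t'\}/Z$, so $\mu_L$ is sent to $\mu_R$. By reflection, $\mu_R$ is sent to $\mu_L$. Both laws are at distance
$$\int x^{(1)}d\mu_R-\frac12=\frac{\epsilon/2-\epsilon^3/6}{Z}-\frac12=\frac{\epsilon(3-2\epsilon)}{6(2-\epsilon)}$$
from $\mu^*$. Since $C_{k+1}=C_k$ and $C(\mu_k,\mu_{k+1})>0$, (2) fails.

(b) For $0<t\le1$ let $\nu_t=(1-t)\mu^*+t\mu_L$. All these laws have the unique potential $1-x^{(1)}$. Let $P_k$ be the kernel assigned to this potential at time $k$, and suppose that (2) holds from every $\nu_t$.

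We show by induction that $P_k(x,\cdot)=\delta_x$ almost everywhere. If this holds at all earlier times, the process started from $\nu_t$ has $\mu_k=\nu_t$. Every possible move from $x$ to $z$ satisfies $|z-x|=z^{(1)}-x^{(1)}$. Hence (1) and (2) give
$$(1-t)\iint|z-x|\,P_k(x,dz)\,\mu^*(dx)\le C(\nu_t,\nu_tP_k)\le C(\nu_t,\mu^*)=t\,C(\mu_L,\mu^*).$$
Letting $t\to0$ completes the induction. The process started from $\nu_t$ therefore never moves, and $C_k\not\to0$. ∎

### A.2 Proof of Lemma 2

Let $\pi$ be an optimal plan from $(\mu-\mu^*)^+$ to $(\mu-\mu^*)^-$. By (1), its cost is $C(\mu,\mu^*)$.

For each $(x,y)$, consider the $1$-Lipschitz curves $\gamma:[0,D]\to\Omega$ with $\gamma(0)=x$ and $\gamma(t)=y$ for $t\ge c(x,y)$. They form a nonempty compact set, whose dependence on $(x,y)$ has closed graph. The Kuratowski–Ryll-Nardzewski theorem therefore gives a Borel selection $\gamma_{xy}$. Each $\gamma_{xy}$ is an isometry on $[0,c(x,y)]$.

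Put $z_l(x,y)=\gamma_{xy}(\min\{l\epsilon,D\})$ and define the finite sum
$$\lambda=\sum_{l\ge0}(z_l,z_{l+1})_\#\big(\pi|_{\{c>l\epsilon\}}\big).$$
The first two conditions in (3) follow by summing along each geodesic. Only the last piece of a geodesic can be shorter than $\epsilon$, and that piece ends at $y$. This gives the third condition.

Finally, for any $\epsilon$-multiplier $\lambda$ and any potential $\phi$,
$$\int\big(c(x,y)-\phi(x)+\phi(y)\big)\,d\lambda=C(\mu,\mu^*)-\int\phi\,d(\mu-\mu^*)=0 .$$
The integrand is nonnegative, so it vanishes $\lambda$-almost everywhere. ∎

### A.3 Proof of Lemma 3

Some point is at distance at least $D/2$ from $x_i$, so some point is at distance exactly $\epsilon/2$. The node $x_j$ of its cell satisfies $|c_{ij}-\epsilon/2|\le h$, and hence $(i,j)\in E$.

Take an optimal plan from $\sum_ib_i^+\delta_{x_i}$ to $\sum_ib_i^-\delta_{x_i}$. It has cost $W(b)$ and mass at most $\beta$. Every pair $(i,j)$ that it uses has $b_i>0>b_j$. If $c_{ij}\le3\epsilon/4$, this pair is an edge.

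Otherwise, cut a geodesic from $x_i$ to $x_j$ into $L=\lceil4c_{ij}/(3\epsilon)\rceil\le H$ equal pieces. Their length lies in $[3\epsilon/8,3\epsilon/4]$. Replace each cut point by the node of its cell. Since $2h\le\epsilon/8$, consecutive nodes are at a distance in $[\epsilon/4,7\epsilon/8]$.

In both cases we obtain a directed walk with at most $H$ edges and cost at most $c_{ij}+2hH$. Routing the plan along these walks gives $f^*$. ∎

### A.4 Proof of Lemma 4

The formula for $q_l$ follows from (7). Put $T=nK$, $s=\log\lambda$ and $z=(q,s)$, and define
$$\Phi(z)=\sum_{e\in E}\lambda_e+\sum_iR_i,\qquad R_i=\sqrt{q_i^2+w_i^2}.$$
By (6), $\nabla\Phi(z)=(p,a)$, where $p=\phi/D$ and $a=f/\tau$. An iteration is therefore
$$z'=z+\mathcal G(z),\qquad z''=z+\mathcal G(z'),\qquad
\mathcal G(z)=\big(b/T-\tau Ba,\ \tau(B^\top p-c/D)\big),$$
and $z''$ is the new state.

*(i) Curvature of $\Phi$.* Along a line with direction $(u,v)$, we have $\dot w_i=\sum_{e\ni i}\lambda_ev_e$ and $\ddot w_i=\sum_{e\ni i}\lambda_ev_e^2$. The Cauchy–Schwarz inequality gives $\dot w_i^2\le w_i\ddot w_i$ and
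$$0\le\ddot R_i=\frac{(w_iu_i-q_i\dot w_i)^2}{R_i^3}+\frac{w_i}{R_i}\ddot w_i
\le\frac{u_i^2+\dot w_i^2}{w_i}+\ddot w_i\le\frac{u_i^2}{w_i}+2\ddot w_i .$$
Each edge has two endpoints. Hence $\Phi$ is convex, and its Hessian at $z$ is at most
$$\mathcal N_z(u,v)=\sum_i\frac{u_i^2}{w_i}+5\sum_e\lambda_ev_e^2 .$$
Let $\mathcal D(z_1,z_2)=\Phi(z_1)-\Phi(z_2)-\langle\nabla\Phi(z_2),z_1-z_2\rangle$. Let $\Sigma$ be the convex set of states whose $s$-coordinates each differ from those of $z$ by at most $\log2$. On $\Sigma$, all weights are within a factor $2$ of their values at $z$. Taylor's formula gives
$$0\le\mathcal D(z_1,z_2)\le\mathcal N_z(z_1-z_2)\qquad(z_1,z_2\in\Sigma). \tag{12}$$
The $s$-coordinates of $\mathcal G$ have modulus at most $3\tau<\log2$, so $z',z''\in\Sigma$.

*(ii) One iteration.* Write $\nabla\Phi(z')=(p',a')=(p+\Delta p,\,a+\Delta a)$. With weights evaluated at $z$, set
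$$P_1=\sum_iw_i(\Delta p_i)^2,\qquad P_2=\sum_e(\Delta a_e)^2/\lambda_e .$$
Since $a\in[\lambda,3\lambda]$ and $a'\in[\lambda/2,6\lambda]$, we have $|\Delta a_e|\le5\lambda_e$. So the vector
$$\zeta=\big((w_i\Delta p_i/2)_i,\ (\Delta a_e/(10\lambda_e))_e\big)$$
satisfies $z+\zeta\in\Sigma$. By (12),
$$
\begin{aligned}
\mathcal D(z,z')&=\langle(\Delta p,\Delta a),\zeta\rangle+\mathcal D(z+\zeta,z')-\mathcal D(z+\zeta,z)\\
&\ge\frac{P_1}2+\frac{P_2}{10}-\mathcal N_z(\zeta)=\frac{P_1}4+\frac{P_2}{20}.
\end{aligned}
$$
Next, $z''-z'=\tau(-B\Delta a,\ B^\top\Delta p)$, and
$$(B\Delta a)_i^2\le w_i\sum_{e\ni i}\frac{(\Delta a_e)^2}{\lambda_e},\qquad
\sum_{(i,j)\in E}\lambda_{ij}(\Delta p_i-\Delta p_j)^2\le2P_1 .$$
As $\tau^2\le1/40$, it follows that
$$\mathcal D(z'',z')\le\tau^2(10P_1+2P_2)\le\mathcal D(z,z').$$
Expanding the two divergences, we obtain
$$\Phi(z'')-\Phi(z)\le\langle\nabla\Phi(z'),\mathcal G(z')\rangle=\frac{\langle p',b\rangle}T-\frac{\langle c,f'\rangle}D, \tag{13}$$
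because the terms containing $B$ cancel.

*(iii) Summation.* Let $g=f^*/(\tau T)$, with $f^*$ from Lemma 3, so that $\|g\|_1\le G$. Since $Bf^*=b$,
$$\langle g,s''-s\rangle=\frac{\langle p',b\rangle}T-\frac{\langle c,f^*\rangle}{TD}.$$
Substitute this into (13) and sum over $l$ iterations. If $z_l=(q_l,s_l)$ is the resulting state and $\lambda_l=e^{s_l}$, then
$$\Phi(z_l)+\frac{\langle c,F_l\rangle}D\le\Phi(z_0)+\langle g,s_l-s_0\rangle+\frac lT\,\frac{\langle c,f^*\rangle}D .$$
We have $\Phi(z_0)=3\|\lambda_0\|_1\le3G$ and $\Phi(z_l)\ge\|\lambda_l\|_1+\|q_l\|_1$. Using $\log x\le x$ and $0\le g_e\le G$,
$$\langle g,s_l-s_0\rangle=\sum_eg_e\Big(2\log m+\log\frac{\lambda_{l,e}}G\Big)\le2G\log m+\|\lambda_l\|_1 .$$
The terms $\|\lambda_l\|_1$ cancel. The claim now follows from Lemma 3 and the identity $G(3+2\log m)+2hH\beta/D=\eta\beta$. ∎

### A.5 Proof of Lemma 5

We use the following properties of $W$. It is a norm on vectors with zero sum, it satisfies $W(v)\le D\|v^+\|_1=\frac D2\|v\|_1$, and $W(Bf)\le\langle c,f\rangle$ for $f\ge0$.

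*(i) Cost.* After $t$ steps the backlog is $F_{nt}-A_t\ge0$. Since $\rho(t)=\rho(0)-BA_t$,
$$\rho(t)-\rho^*=(1-t/K)\,b+q_{nt}+B(F_{nt}-A_t).$$
Consequently
$$\langle c,A_t\rangle+W(\rho(t)-\rho^*)\le(1-t/K)W(b)+\tfrac D2\|q_{nt}\|_1+\langle c,F_{nt}\rangle ,$$
and Lemma 4 gives (a).

*(ii) A height function.* Let $\varphi\in\mathbb R^m$ be the nodal values of a maximizer in $W(b)$, shifted so that $D\le\varphi\le2D$. Put $\sigma_{ij}=c_{ij}-\varphi_i+\varphi_j\ge0$. Then
$$\langle c,F_l\rangle=\langle\sigma,F_l\rangle+\frac l{nK}W(b)-\langle\varphi,q_l\rangle .$$
The vector $q_l$ has zero sum, so $\langle\varphi,q_l\rangle\le D\|q_l^+\|_1$ and $\|q_l\|_1=2\|q_l^+\|_1$. Lemma 4 yields
$$D\|q_l^+\|_1+\langle\sigma,F_l\rangle\le D\eta\beta . \tag{14}$$
In particular, $\langle\sigma,A_t\rangle\le D\eta\beta$.

Define $\psi_i=\varphi_i+\frac\epsilon8\mathbf 1_{\{b_i>0\}}$, so that $D\le\psi\le3D$. Every edge satisfies
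$$\psi_i-\psi_j\ge\epsilon/8-\sigma_{ij}. \tag{15}$$
Indeed, if $c_{ij}\ge\epsilon/4$, the indicator terms subtract at most $\epsilon/8$. On every other edge $b_i>0>b_j$, and they add $\epsilon/8$.

*(iii) Most of the surplus moves.* Consider step $t$, with its vectors $y$ and $J$. The backlog used to compute $J$ is $Q=F_{n(t+1)}-A_t$, and
$$\rho(t)-\bar\rho(t+1)=q_{n(t+1)}+BQ .$$
Thus $y_i\le(q_{n(t+1)})_i^++\sum_jQ_{ij}$. As $\sum_jJ_{ij}=\min\{y_i,\sum_jQ_{ij}\}$, inequality (14) gives
$$\|J\|_1\ge\|y\|_1-\eta\beta\ge\frac{\langle\psi,y\rangle}{3D}-\eta\beta . \tag{16}$$

*(iv) Decay of the surplus.* Put $u_t=(\rho(t)-\bar\rho(t))^+$ and $U_t=\langle\psi,u_t\rangle$, so that $U_0=0$. We have $y\le u_t+b^+/K$.

The vector $y-BJ$ is nonnegative, since $\sum_jJ_{ij}\le y_i$. It also dominates $\rho(t+1)-\bar\rho(t+1)$. Hence $u_{t+1}\le y-BJ$. Using (15), we obtain
$$U_{t+1}\le\langle\psi,y\rangle-\frac\epsilon8\|J\|_1+\langle\sigma,J\rangle,\qquad
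\langle\psi,y\rangle\le U_t+\frac{3D\beta}K . \tag{17}$$
Summing (17) gives $\frac\epsilon8\|A_t\|_1\le3D\beta+D\eta\beta\le4D\beta$, which is (c).

Inserting (16) into (17) gives
$$U_{t+1}\le\Big(1-\frac1{8H}\Big)U_t+\frac{3D\beta}K+\frac{\epsilon\eta\beta}8+\langle\sigma,J\rangle .$$
Iterating, and using $H\epsilon=3D$,
$$U_t\le8H\Big(\frac{3D\beta}K+\frac{\epsilon\eta\beta}8\Big)+\langle\sigma,A_t\rangle
\le D\beta\Big(\frac{24H}K+4\eta\Big)=D\theta\beta .$$
Since $U_t\ge D\|u_t\|_1$, this proves (b). ∎

## Appendix B. Proofs of Theorems

### B.1 Proof of Theorem 1

Write $\omega_k^\pm=(\mu_k-\mu^*)^\pm$. We have $\omega_k^+\le\mu_k$, and (3) gives $\omega_k^+\le\lambda_k^1$. The kernel is therefore well defined $\mu_k$-almost everywhere. The mass that it moves is
$$\chi_k(dx,dy)=\omega_k^+(dx)\,\lambda_k(dy\mid x)\le\lambda_k(dx,dy).$$

(a) This follows from Lemma 2 and the fact that $x\in\mathcal M_\phi^\epsilon(x)$.

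(b) Since $\mu_{k+1}=\mu_k-\chi_k^1+\chi_k^2$,
$$\mu_{k+1}-\mu^*=(\lambda_k-\chi_k)^1-(\lambda_k-\chi_k)^2=\chi_k^2-\omega_k^- . \tag{18}$$
By (1), $C_{k+1}\le\int c\,d(\lambda_k-\chi_k)$. Also $C(\mu_k,\mu_{k+1})\le S_{k+1}-S_k=\int c\,d\chi_k\le\epsilon$. Hence
$$C_k\le C(\mu_k,\mu_{k+1})+C_{k+1}\le\int c\,d\chi_k+\int c\,d(\lambda_k-\chi_k)=C_k .$$
Equality holds throughout, which proves (b).

(c) Let $\phi$ be a potential for $\mu_0$, so that $0\le\phi\le D$. If $\phi$ is a potential for $\mu_k$, then Lemma 2 and (18) give
$$\int\phi\,d(\mu_{k+1}-\mu^*)=\int c\,d(\lambda_k-\chi_k)=C_{k+1}.$$
Thus $\phi$ is a potential for every $\mu_k$.

By (18) and the last condition in (3),
$$\omega_{k+1}^+\le\big(\chi_k|_{\{c=\epsilon\}}\big)^2 . \tag{19}$$
By Lemma 2, $\chi_k$-almost every move of length $\epsilon$ lowers $\phi$ by $\epsilon$. Since $\chi_k^1=\omega_k^+$, induction shows that $\omega_k^+$ is concentrated on $\{\phi\le D-k\epsilon\}$. With $g_k=\omega_k^+(\Omega)$, it follows that
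$$C_k\le\int\phi\,d\omega_k^+\le(D-k\epsilon)^+g_k .$$
This proves (c) when $k\epsilon\ge D$.

Inequality (19) also gives $g_{k+1}\le g_k$ and $C_k-C_{k+1}=\int c\,d\chi_k\ge\epsilon g_{k+1}$. So, when $k\epsilon<D$,
$$C_0-C_k\ge k\epsilon\,g_k\ge\frac{k\epsilon}{D-k\epsilon}\,C_k .$$
Rearranging proves (c). ∎

### B.2 Proof of Theorem 2

A jump along $(i,j)$ has length at most $c_{ij}+2h\le\epsilon$, and the initial redraw has length at most $2h$.

The jump probabilities depend only on the current cell. By induction, $\mu_k=\sum_i\rho_i^{(k)}\mu_i^*$ for $k\ge1$, where $\rho^{(k)}$ is the vector held by the nodes at time $k$. Also $\mu^*=\sum_i\rho_i^*\mu_i^*$. Therefore
$$\|\mu_k-\mu^*\|_{\rm TV}=\|(\rho^{(k)}-\rho^*)^+\|_1\qquad(k\ge1).$$
Moving the mass of each cell to its node shows that
$$|C_k-W(\rho^{(k)}-\rho^*)|\le2h\qquad(k\ge0). \tag{20}$$

*(i) Convergence.* The hypothesis $\|b^+\|_1\le\theta^r$ holds in epoch $r=0$. Since $\bar\rho(K)=\rho^*$, Lemma 5(b) carries it from each epoch to the next. For $k=rK+t$ with $0\le t<K$, the same lemma gives
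$$\|(\rho^{(k)}-\rho^*)^+\|_1\le(1-t/K)\theta^r+\theta^{r+1}\le2\theta^r .$$
This proves (10) for $k\ge1$, and the case $k=0$ is trivial.

By Lemma 5(c), the expected total number of jumps is at most $\sum_r32D\theta^r/\epsilon\le64D/\epsilon$. The number of jumps is therefore finite almost surely.

*(ii) Total cost.* The expected cost of the jumps in the first $t$ steps of epoch $r$ is at most $\langle c,A_t\rangle+2h\|A_t\|_1$. By Lemma 5(c) and $6h/\epsilon\le\eta$, the second term is at most $11D\eta\theta^r$. Adding Lemma 5(a) over the completed epochs and the current one gives
$$S_k+W(\rho^{(k)}-\rho^*)\le2h+W(\rho^{(0)}-\rho^*)+12D\eta\sum_{r\ge0}\theta^r .$$
By (20), $S_k+C_k\le C_0+6h+24D\eta$. Since $6h\le\epsilon\eta\le D\eta$, this proves (8).

*(iii) Delay.* For $k\le K$, Lemma 5(b) and (20) give
$$C_k\le2h+(1-k/K)(C_0+2h)+D\theta\le(1-k/K)C_0+2D\theta .$$
For $k\ge K$, (10) gives $C_k\le2D\theta$. This proves (9). ∎

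### B.3 Proof of Corollary 1

The transition kernels are deterministic, so the agents are independent. The average of their path laws is the law of the process in Theorem 2. Their expected average cost is thus $S_k$, and (8) applies.

For every Borel set $Y$, the variable $\hat\mu_k(Y)$ has mean $\mu_k(Y)$ and variance at most $\mu_k(Y)/N$. We use Dudley's multiscale argument [17].

Enclose $\Omega$ in a cube of side $D/\min\xi$. The dyadic subcubes of level $j$ induce a partition $\mathcal Y_j$ of $\Omega$ into at most $2^{jd}$ sets, each of $c$-diameter at most $\sqrt d\,\kappa D2^{-j}$. Choose a point in each set, and telescope a $1$-Lipschitz function along these points. For every $L\ge0$, this gives
$$C(\hat\mu_k,\mu_k)\le2\sqrt d\,\kappa D\Big(2^{-L}+\sum_{j=1}^L2^{-j}\sum_{Y\in\mathcal Y_j}|\hat\mu_k(Y)-\mu_k(Y)|\Big).$$
By Cauchy–Schwarz, the inner sum has expectation at most $2^{jd/2}N^{-1/2}$. Take $L=\lceil d^{-1}\log_2N\rceil$ and add the bound $C_k\le2D\theta^{\lfloor k/K\rfloor}$ from (10). ∎

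### B.4 Proof of Theorem 3

We use the standard indistinguishability method of distributed computing. Place mass $1/4$ at each of four sites $s_a$, with destinations $t_a$ as follows:
$$(\tfrac25,0)\mapsto(0,0),\qquad(\tfrac35,0)\mapsto(1,0),\qquad
(0,\tfrac25)\mapsto(0,1),\qquad(1,\tfrac25)\mapsto(1,1).$$

*(i) The assignment stays optimal under small displacements.* Let $\ell(t)=0$ at the two lower corners and $\ell(t)=-2/5$ at the two upper corners. Define
$$\phi(x)=\min_{t\text{ a corner}}\{|x-t|+\ell(t)\}\in{\rm Lip}_1 .$$
At $(\frac25,0)$, the term of the assigned corner equals $2/5$ and the others are at least $3/5$. At $(0,\frac25)$, it equals $1/5$ and the others are at least $2/5$. The remaining two sites are mirror images of these.

Thus $\phi(x)=|x-t_a|+\ell(t_a)$ on $\mathcal B_{1/10}(s_a)$. Also $\phi(t_a)\le\ell(t_a)$. If each $\nu_a$ is a probability measure on $\mathcal B_{1/10}(s_a)$, then (1) gives
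$$C\Big(\frac14\sum_a\nu_a,\ \mu^*\Big)\ge\frac14\sum_a\int|x-t_a|\,d\nu_a(x). \tag{21}$$
The assignment itself attains this bound. In particular, the initial law has $C_0=1/2$.

*(ii) No scheme can find the direction in time.* Consider this configuration and its three rotations by multiples of a right angle about the centre of the square. Together they use eight sites, two on each side, at mutual distances of at least $1/5$. Each site occurs in exactly two configurations. Its destination is one end of its side in the first, and the other end in the second.

Let $k_0=\lfloor1/(10v)\rfloor$, so that $1/(20v)\le k_0\le K$. In both configurations containing a site $s$, the restriction of $\mu_0$ to $\mathcal B_{vk_0}(s)$ is $\frac14\delta_s$. The law of $X(k_0)$ given $X(0)=s$ is therefore the same in both. It is supported in $\mathcal B_{1/10}(s)$, because $k_0\epsilon\le1/10$.

The distances from any point to the two ends of a side add up to at least $1$. Summing (21) over the four configurations, we find that their four values of $C_{k_0}$ add up to at least $8/4=2$. One configuration therefore has $C_{k_0}\ge1/2=C_0$, and for it
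$$C_{k_0}-\Big(1-\frac{k_0}K\Big)C_0\ge\frac{k_0}{2K}\ge\frac1{40vK}.\qquad∎$$
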